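# Seven points decide: The optimal online ratio for the Tammes problem in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Points are placed irrevocably on the unit sphere of $\mathbb R^m$, their total number is unknown, and their minimum distance is compared at every step with the offline optimum. Wang and Cen conjectured that the best possible ratio is $1/2$. We prove that, with no restriction on running time, the best ratio in every sufficiently large dimension is exactly
$$\sqrt{1042716/1211035}=0.927907\ldots.$$
This value is forced by the first seven points, and randomization does not improve it. The sequence attaining it has ratio $1-O(\ln m/m)$ once the number of points is large enough in terms of $m$. We also show that the best ratio exceeds $1/2$ for every $m\ge2$. For the normalized Fekete, Thomson and Fejes Tóth problems, with a fixed exponent at most $2$, we show that the best ratio in large dimensions is the value of a finite convex program.

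**Keywords:** online distribution; Tammes problem; nested spherical codes; competitive ratio

**Mathematics Subject Classification:** 52C17, 68W27, 90C26

## 1. Introduction

Well-separated points on a sphere serve as codes, sampling nodes and experimental designs. Often one does not know how many points will be needed, and points already in use cannot be moved. One then needs a single sequence whose initial segments are all nearly optimal. This paper determines exactly what that requirement costs when the dimension is large.

### 1.1. Background and the online problem

Let $S^{m-1}$ be the unit sphere of $\mathbb R^m$, $m\ge2$. The Tammes problem is
$$(\mathrm T_n)\qquad \max\ T_n(x_1,\dots,x_n):=\min_{1\le i<j\le n}\|x_i-x_j\|\qquad\text{s.t. } x_1,\dots,x_n\in S^{m-1}.$$
We write $\tau_n$ for its optimal value, which is nonincreasing in $n$. When $n$ is exponential in $m$, even the leading asymptotics of $\tau_n$ are unknown.

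A deterministic online algorithm that is not told $n$ is simply an infinite sequence on $S^{m-1}$. The optimal online ratio is therefore
$$\varphi_m:=\sup_{(x_i)_{i\ge1}}\ \inf_{n\ge2}\ \frac{T_n(x_1,\dots,x_n)}{\tau_n}.$$
As usual in competitive analysis, this definition does not restrict running time.

Wang and Cen [1] showed that on the circle the greedy rule, which always adds a farthest point, has ratio exactly $1/2$. They asked whether another online algorithm does better, and conjectured that the optimal ratio is $1/2$ for general $m$ [1, Remark 2.2 and Conjecture 2.3].

### 1.2. Related work

The greedy rule has ratio at least $1/2$ in every compact metric space [2, 3]. For the mesh ratio of nested designs, a related criterion, Pronzato and Zhigljavsky [3] proved that its factor $2$ cannot be improved. The sampling algorithm of [1] has a guarantee below $1/\sqrt2$, and that guarantee requires $n-1<e^{m/2}$.

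A volume argument gives the greedy rule the ratio $\frac12\Delta_d^{-1/d}$ as $n\to\infty$, where $d=m-1$ and $\Delta_d$ is the sphere packing density of $\mathbb R^d$. With the Kabatiansky–Levenshtein bound [4], this is at least $0.757$ for large $d$. It tends to $1$ only if $\Delta_d=2^{-d+o(d)}$, which the recent improvements of that bound (see [5]) do not establish.

The closest exact results are one-dimensional. De Bruijn and Erdős [6] found the constant $1/\ln4$ for arc lengths on a circle. Chen, Li and Li [7] obtained the same constant for online dispersion on a segment. They also obtained the ratio $1/1.591$ for a square and essentially $1/2$ for general polytopes.

Other criteria and models have been studied as well. These include the gap ratio on $S^2$ [8], nested maximin designs of prescribed sizes [9], and the energy of greedy sequences [10].

### 1.3. Our contribution and organization

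Put
$$\varphi^*:=\sqrt{\frac{1042716}{1211035}},\qquad \kappa_m:=(22m^2)^{-1/(m-1)}=1-O\Big(\frac{\ln m}{m}\Big).$$
Our main result, Theorem 3.7, states that there is an absolute constant $m_0$ such that
$$\varphi_m=\varphi^*\qquad\text{for every } m\ge m_0. \tag{1.1}$$
The sequence attaining this ratio also satisfies
$$T_n\ \ge\ \kappa_m\,\big(1-3\tau_n^{2/3}\big)\,\tau_n\qquad\text{whenever }\tau_n\le10^{-4}. \tag{1.2}$$
A sequence satisfying (1.2) alone exists for every $m\ge3$. Thus the online ratio can be found exactly although the offline optimum cannot, and the long-run loss vanishes as the dimension grows.

The construction uses optimal offline configurations as black boxes. At moderate distances we superimpose randomly rotated optimal codes, each displaced in a direction of its own. At small distances we fill $2(m-1)$ cones in cyclic order, returning to a cone only when its old points no longer obstruct much of it.

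Several ingredients are classical. Averaging over rotations and translations is the Bassalygo–Elias argument, and lifting a ball to a hemisphere is Yaglom's map; see [11, 12]. Keeping different regions at staggered scales is in the spirit of [6, 7].

Section 2 proves the upper bound. Section 3 constructs the optimal sequence. Section 4 treats all dimensions $m\ge2$, departing points, and the other three classical problems of [1]. Section 5 concludes.

Throughout, $d=m-1$, $B$ is the closed unit ball of $\mathbb R^d$, and $e_1,e_2,\dots$ are the coordinate vectors. Volume in $\mathbb R^d$ is normalized by $\operatorname{vol}B=1$. A set is *$a$-separated* if its mutual distances are at least $a$, and $A(a)$ is the largest size of such a set in $S^{m-1}$. Thus $n\le A(a)$ if and only if $\tau_n\ge a$. We abbreviate $T_n(x_1,\dots,x_n)$ to $T_n$.

## 2. Online placement of the first seven points

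For weights $w_i\ge0$ with sum $1$ and vectors of norm at most $1$,
$$\sum_{i<j}w_iw_j\|x_i-x_j\|^2=\sum_iw_i\|x_i\|^2-\Big\|\sum_iw_ix_i\Big\|^2\le1. \tag{2.1}$$
Equal weights give Rankin's bound [13]:
$$\tau_n^2\le D_n:=\frac{2n}{n-1}. \tag{2.2}$$
The regular simplex gives equality for $n\le m+1$. The online problem calls for unequal weights.

**Theorem 2.1.** *(i) If $x_1,\dots,x_7$ have norm at most $1$ and $T_n\ge\varphi\sqrt{D_n}$ for $2\le n\le7$, then $\varphi\le\varphi^*$. In particular, $\varphi_m\le\varphi^*$ for $m\ge6$.*

*(ii) There are unit vectors $x_1,\dots,x_7\in\mathbb R^6$ with $\|x_i-x_j\|=\varphi^*\sqrt{D_j}$ for all $i<j\le7$.*

*Proof.* Define $r_1=0$ and
$$r_n=\frac{D_n^2}{4(D_n-r_{n-1})},\qquad 2\le n\le7.$$
The values $r_2,\dots,r_7$ are
$$1,\quad\frac98,\quad\frac{128}{111},\quad\frac{2775}{2392},\quad\frac{28704}{24715},\quad\frac{1211035}{1042716}.$$
So $r_7=(\varphi^*)^{-2}=1.161423\ldots$.

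(i) For $2\le n\le7$ we have $2r_{n-1}<7/3\le D_n$. Hence
$$\alpha_n:=\frac{D_n-2r_{n-1}}{2(D_n-r_{n-1})}\in(0,1).$$
Start with the single weight $w_1=1$. At step $n$, multiply the existing weights by $1-\alpha_n$ and append $w_n=\alpha_n$. By induction, after this step
$$\sum_{i<j\le n}w_iw_jD_j=(1-\alpha_n)^2r_{n-1}+\alpha_n(1-\alpha_n)D_n=r_n.$$
We may assume $\varphi>0$. The hypothesis gives $\|x_i-x_j\|^2\ge\varphi^2D_j$ for $i<j$. With the final weights, (2.1) yields $\varphi^2r_7\le1$.

(ii) We construct points $z_1,\dots,z_n$ on a sphere of squared radius $r_n$ in $\mathbb R^{n-1}$, with $\|z_i-z_j\|^2=D_j$ for $i<j$. The case $n=1$ is trivial.

Suppose the first $n-1$ points lie on such a sphere in $\mathbb R^{n-2}$, with centre $o$. Put
$$H=\sqrt{D_n-r_{n-1}},\qquad z_n=o+He_{n-1},\qquad o'=o+(H-\sqrt{r_n})e_{n-1}.$$
Then $\|z_n-z_i\|^2=D_n$ for $i<n$, and $\|z_n-o'\|^2=r_n$. Since $2H\sqrt{r_n}=D_n$, for $i<n$ we also have
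$$\|z_i-o'\|^2=r_{n-1}+H^2-D_n+r_n=r_n.$$
At $n=7$, move the centre to the origin and divide by $\sqrt{r_7}$. □

**Remark 2.2.** The process ends at seven because $D_8<2r_7$, so an eighth weight would be negative. All seven weights are positive. Hence, for $m\ge6$, every sequence of ratio $\varphi^*$ begins with the configuration in (ii), up to isometry.

The bound also holds for randomized algorithms. If $\mathbb E\,T_j\ge\varphi\sqrt{D_j}$, then $\mathbb E\|x_i-x_j\|^2\ge\varphi^2D_j$ for $i<j$, and we take expectations in (2.1).

## 3. An online algorithm attaining the optimal ratio

We place the points in $B$ and lift them to $S^{m-1}$ by
$$x\mapsto\big(x,\sqrt{1-\|x\|^2}\big). \tag{3.1}$$
This map does not decrease distances. Since $\tau_n$ is nonincreasing, it suffices to put each $x_n$ at distance at least $\varphi^*\tau_n$ from its predecessors.

Fix the absolute constants
$$b=\tfrac4{25},\qquad \eta=10^{-10},\qquad n_0=10^{10},\qquad K=10^{10}-5000,\qquad t=n_0+4K.$$

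For moderate distances, put $N_0=n_0$ and
$$s_k=k\eta,\qquad N_k=A\big(\sqrt{2-2s_k}\big)\qquad(1\le k\le K).$$
When $d>t$, relabel $e_{n_0+1},\dots,e_t$ as $v_{k,l}$, where $1\le k\le K$ and $1\le l\le4$. Let $W$ be the span of $e_{t+1},\dots,e_d$.

For small distances, put
$$a_k=10^{-3}e^{-k/d},\qquad M_k=A(a_k),\qquad \delta_k=(8m^2)^{-1/d}\big(1-3a_k^{2/3}\big)a_k\qquad(k\ge0).$$
Then $M_0=N_K$, the numbers $\delta_k$ decrease, and $\delta_k\le a_k$.

Let $u_1,u_2,\dots$ be the list $e_1,-e_1,\dots,e_d,-e_d$, repeated with period $2d$. The convex cones
$$C(u)=\{x\in\mathbb R^d:\ x^Tu\ge x^Tu'\text{ for all }u'\in\{\pm e_1,\dots,\pm e_d\}\},\qquad u=\pm e_i,$$
divide $B$ into $2d$ parts of equal volume. Define
$$G_k=\sqrt2\,\delta_ku_k+\Big(C(u_k)\cap(1-\sqrt2\,\delta_k)B\Big)\ \subset\ C(u_k)\cap B.$$

> **Algorithm 1: an optimal online algorithm for $(\mathrm T_n)$, $m$ large**
>
> 1. Place the seven points of Theorem 2.1(ii) in the span of $e_1,\dots,e_6$. Then place $x_j=e_j$ for $8\le j\le n_0$.
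> 2. For $k=1,\dots,K$:
>
>    (a) Choose a set $Y_k$ of at least $N_k/2$ unit vectors in $W$ with mutual inner products at most $s_k+\eta$. Perform (b) and (c) for $l=1,2,3,4$.
>
>    (b) Choose a rotation $Q$ of $W$ such that at least half of the vectors $y\in QY_k$ satisfy $y^Ty'\le s_k+b$ for every $y'$ previously used in (c).
>
>    (c) For these $y$, one at a time, place the point $(y+\sqrt b\,v_{k,l})/\sqrt{1+b}$, as long as fewer than $N_k$ points have been placed in total.
> 3. For $k=1,2,\dots$: let $U_k$ be the set of points of $G_k$ at distance at least $\delta_k$ from all points placed so far. Place points from a $\delta_k$-separated subset of $U_k$, one at a time, until the total is $M_k$.
>
> Each point is output through the lift (3.1) when it is placed.

We must show that these choices exist. Step 2 rests on the following theorem of Kabatiansky and Levenshtein [4, Theorem 4]; see also [11, (2.6)].

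**Lemma 3.1.** *Fix $s\in(0,1)$ and put $c=\sqrt{1-s^2}$. Then*
$$\limsup_{m\to\infty}\frac1m\ln A\big(\sqrt{2-2s}\big)\le R(s):=\frac{1+c}{2c}\ln\frac{1+c}{2c}-\frac{1-c}{2c}\ln\frac{1-c}{2c}.$$

We also use a standard estimate for caps.

**Lemma 3.2.** *Let $v\in\mathbb R^p$ be a unit vector, $p\ge2$, and let $0<\alpha<1$. The half-space $x^Tv\ge\alpha$ contains a fraction at most $(1-\alpha^2)^{p/2}$ of the unit ball, and at most $(1-\alpha^2)^{(p-1)/2}$ of the unit sphere.*

*Proof.* If $\|x\|\le1$ and $x^Tv\ge\alpha$, then $\|x-\alpha v\|^2\le1-\alpha^2$. Both the volume and the surface area of convex bodies are monotone under inclusion. □

The next lemma says that, in terms of inner products, optimal codes beat random codes by less than $b$.

**Lemma 3.3.** *Let $h(s)=\sqrt{1-e^{-2R(s)}}$. Then $h(s)<s+b$ for all $s\in(0,1)$.*

*Proof.* We first show that $h$ is concave. Put $L=\operatorname{artanh}c=\ln\frac{1+c}s$ and $p=c/L\in(0,1)$. From $c'=-s/c$ and $L'=-1/(sc)$ we get
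$$R=\frac Lc+\ln\frac s{2c},\qquad R'=\frac{sL}{c^3},\qquad R''=\frac{(1+2s^2)L-c}{c^5}.$$
Also $0<h<1$, and
$$h'=(h^{-1}-h)R',\qquad h''=(h^{-1}-h)\big(R''-(1+h^{-2})R'^2\big).$$
Multiplying the last bracket by $c^6/L^2$ shows that $h''\le0$ is equivalent to
$$(1+2s^2)p-p^2\le s^2+s^2h^{-2}. \tag{3.2}$$

Suppose $s^2\ge1/2$. The left side of (3.2) increases with $p$ on $[0,1]$, so it is at most $2s^2$. Hence (3.2) holds.

Suppose $s^2<1/2$. We have
$$R=\frac{(1-c)L}c+\ln\frac{1+c}{2c}\le\frac{(2L+1)(1-c)}{2c},\qquad h^{-2}=\frac{1+\coth R}2\ge\frac12+\frac1{2R}.$$
Using these bounds and $c>2/3$,
$$s^2h^{-2}-\frac{s^2}2\ \ge\ \frac{c(1+c)}{2L+1}\ \ge\ \frac{p(1+c)}2\Big(1-\frac p{2c}\Big)\ \ge\ p-\frac{ps^2}3-\frac{5p^2}8.$$
So the right side of (3.2) minus the left side is at least
$$\frac{3p^2}8-\Big(\frac{7p}3-\frac32\Big)s^2.$$
This is positive if $7p/3\le3/2$. Otherwise it is at least $(9p^2-28p+18)/24$. That polynomial decreases on $[0,1]$ and is positive at $6/7$, while $L\ge c+c^3/3$ gives $p\le6/7$. This proves concavity.

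At $s=2/5$ we have
$$c=\frac{\sqrt{21}}5,\qquad L=\ln\frac{5+\sqrt{21}}2=1.566799\ldots,\qquad R=\frac Lc-\frac{\ln21}2=0.187256\ldots.$$
These give $h(2/5)=0.55890\ldots$ and $h'(2/5)=1.00153\ldots$. Since $h$ lies below its tangent at $2/5$,
$$h(s)-s\le0.15891+0.00154\cdot0.6<0.16.\qquad\square$$

**Lemma 3.4.** *For all sufficiently large $m$, Step 2 can be carried out. It brings the total to $N_K$, and each point $x_n$ it places is at distance at least $\varphi^*\tau_n$ from its predecessors.*

*Proof.* The constants $K$ and $t$ do not depend on $m$, so we may treat each $k$ separately. Note that $N_1\ge m\ge N_0$.

*Choice (a).* Take $N_k$ points $z\in S^{m-1}$ with mutual inner products at most $s_k$. If $P$ is the orthogonal projection onto a uniformly random subspace of dimension $t+1$, then $\mathbb E\|Pz\|^2=(t+1)/m$. Hence, for some $P$, at least half of the points satisfy
$$\|Pz\|^2\le\varepsilon:=2(t+1)/m.$$
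For these points, the unit vectors $(z-Pz)/\|z-Pz\|$ have mutual inner products at most $(s_k+\varepsilon)/(1-\varepsilon)$. For large $m$ this is at most $s_k+\eta<1$. The vectors lie in a space of dimension $m-t-1=\dim W$, so they give $Y_k$.

*Choice (b).* There is nothing to prove if $s_k+b\ge1$. Otherwise choose $Q$ uniformly at random. At most $N_k$ vectors $y'$ have been used. By Lemma 3.2, the image of a given member of $Y_k$ violates the condition with probability at most
$$N_k\big(1-(s_k+b)^2\big)^{(d-t-1)/2}. \tag{3.3}$$
Lemma 3.1 gives $N_k\le(1-h(s_k)^2)^{-m/2}e^{o(m)}$. By Lemma 3.3, (3.3) therefore tends to $0$. Once it is at most $1/2$, a suitable $Q$ exists. Each of the four passes offers at least $N_k/4$ points, so the total reaches $N_k$.

*Distances.* Let $x_n$ be placed at level $k$, so that $n>N_{k-1}$. Its inner product with an earlier point is:

- zero, for a point of Step 1;
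- at most $(s_k+b)/(1+b)$, for a point of an earlier pass, because the vectors $v_{k,l}$ are mutually orthogonal;
- at most $(s_k+\eta+b)/(1+b)$, for a point of the same pass.

Its squared distance from each predecessor is thus at least $2(1-s_k-\eta)/(1+b)$.

On the other hand, $\tau_n^2\le2(1-s_k+2\eta)$. For $k\ge2$ this follows from $n>N_{k-1}$, and for $k=1$ it follows from (2.2) and $n>n_0$. Since $1-s_k\ge5000\eta$, the squared ratio is at least
$$\frac1{1.16}\cdot\frac{4999}{5002}>0.8615>(\varphi^*)^2.\qquad\square$$

For Step 3 we transfer the density of a spherical code to an arbitrary region of $\mathbb R^d$. Let $\beta$ be the area of $S^{m-1}$ divided by the Lebesgue measure of $B$. The unit ball of $\mathbb R^m$ lies in $B\times[-1,1]$, so $\beta\le2m$.

**Lemma 3.5.** *Let $0<a\le10^{-3}$ and $\delta>0$. Every bounded measurable set $U\subset\mathbb R^d$ contains a $\delta$-separated set of size at least*
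$$\frac{A(a)}\beta\left(\frac{(1-2a^{2/3})\,a}\delta\right)^d\operatorname{vol}U.$$

*Proof.* Put $r=a^{1/3}$. A small cap of $S^{m-1}$ with base radius $r$ covers a fraction at least $r^d/\beta$ of the sphere. By averaging, some such cap contains at least $A(a)r^d/\beta$ points of a largest $a$-separated set.

The cap is the graph of a function with Lipschitz constant $r/\sqrt{1-r^2}$. The projections of these points to its base are therefore $a'$-separated, where $a'=a\sqrt{1-r^2}$. Rescaling gives a $\delta$-separated set $Y\subset\rho B$ with $\rho=r\delta/a'$, and
$$\mu:=\frac{|Y|}{(\rho+\delta)^d}\ge\frac{A(a)}\beta\left(\frac{a'}{\delta(1+a'/r)}\right)^d\ge\frac{A(a)}\beta\left(\frac{(1-2a^{2/3})a}\delta\right)^d.$$

Write $B_z=z+(\rho+\delta)B$. Integrating with respect to normalized volume,
$$\int|(Y+z)\cap U|\,dz=|Y|\operatorname{vol}U=\mu\int\operatorname{vol}(B_z\cap U)\,dz.$$
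If $\operatorname{vol}U>0$, there is consequently a $z$ for which $(Y+z)\cap U$ is nonempty and has at least $\mu\operatorname{vol}(B_z\cap U)$ elements. Select these elements, replace $U$ by $U\setminus B_z$, and repeat.

All selected points are $\delta$-separated. Since $U$ is bounded, the process stops, and the remaining volume is then zero. Summing over the steps gives at least $\mu$ times the original volume. □

**Lemma 3.6.** *Let $m\ge3$. Let $X_0\subset B$ be a possibly empty set of at most $M_0$ points, whose $10^{-3}$-neighbourhood in $B$ has volume at most $0.998^d/(16d)$. Then Step 3, started from $X_0$, can be carried out for every $k$. Moreover, for $k\ge1$ and $M_{k-1}<n\le M_k$,*
$$\tau_n\ge\delta_k\ge\kappa_m\big(1-3\tau_n^{2/3}\big)\tau_n\ge0.97\,\kappa_m\tau_n. \tag{3.4}$$

*Proof.* We have
$$\operatorname{vol}G_k=\frac{(1-\sqrt2\,\delta_k)^d}{2d}\ge\frac{0.998^d}{2d}.$$
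We estimate how much of $G_k$ is excluded by points from earlier rounds of Step 3.

*Rounds in other cones exclude nothing.* Let $x\in G_k$ and $x'\in C(u')$, where $u'\ne u_k$. Put $w=u_k-u'$. Then
$$x'^Tw\le0,\qquad x^Tw\ge\sqrt2\,\delta_k\,u_k^Tw=\delta_k\|w\|^2/\sqrt2.$$
As $\|w\|\ge\sqrt2$, it follows that $\|x-x'\|\ge\delta_k$.

*Rounds in the same cone exclude little.* If there are such rounds, they have index at most $k-2d$. All their points together form a $\delta_{k-2d}$-separated set, and
$$\delta_{k-2d}\ge0.97e^2\delta_k>7\delta_k.$$
The balls of radius $3.5\delta_k$ about these points are disjoint and lie in $1.0035B$. The concentric balls of radius $\delta_k$ thus have total volume at most $(1.0035/3.5)^d<0.29^d$.

Including the contribution of $X_0$, the excluded volume is at most
$$0.29^d+\frac{0.998^d}{16d}\le\frac{0.998^d}{4d}.$$
The last inequality holds because $d(0.29/0.998)^d<3/16$ for $d\ge2$. Hence
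$$\operatorname{vol}U_k\ge\tfrac12\operatorname{vol}G_k\ge\frac{(1-a_k^{2/3})^d}{4d},$$
where we used $\sqrt2\,\delta_k\le a_k^{2/3}$. By Lemma 3.5, $U_k$ contains a $\delta_k$-separated set of size at least
$$\frac{M_k}{2m}\cdot\frac{8m^2}{4d}\left(\frac{(1-2a_k^{2/3})(1-a_k^{2/3})}{1-3a_k^{2/3}}\right)^d\ge M_k.$$
So round $k$ can be completed.

Finally, $M_{k-1}<n\le M_k$ gives $a_k\le\tau_n<e^{1/d}a_k\le10^{-3}$. Together with $8e<22$, this proves (3.4). □

**Theorem 3.7.** *There is an absolute constant $m_0$ such that, for every $m\ge m_0$, Algorithm 1 produces an infinite sequence on $S^{m-1}$ satisfying (1.2) and*
$$T_n\ge\varphi^*\tau_n\qquad\text{for all }n\ge2.$$
*Consequently $\varphi_m=\varphi^*$ for all $m\ge m_0$.*

*Proof.* The first seven points have the required distances by Theorem 2.1(ii). For $8\le n\le n_0$, the point $x_n$ has squared distance $2$ from its predecessors, whereas $(\varphi^*\tau_n)^2\le D_8/r_7<2$. Lemma 3.4 covers $n_0<n\le N_K=M_0$.

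Let $X_0$ consist of these $M_0$ points. A point $x$ of Step 2 satisfies
$$x^Tv_{k,l}=\sqrt{b/(1+b)}>0.371$$
for one of the $4K$ vectors $v_{k,l}$. Its $10^{-3}$-neighbourhood therefore lies in the half-space $\{y:y^Tv_{k,l}\ge0.37\}$. By Lemma 3.2, the $10^{-3}$-neighbourhood of $X_0$ in $B$ has volume at most
$$n_0\,10^{-3d}+4K\cdot0.93^d.$$
For large $m$ this is below $0.998^d/(16d)$, so Lemma 3.6 applies. For large $m$ we also have $0.97\kappa_m\ge\varphi^*$. By (3.4), every point of Step 3 is then far enough from its predecessors. The sequence is infinite because $M_k\to\infty$.

To prove (1.2), let $\tau_n\le10^{-4}$ and choose $k\ge1$ with $M_{k-1}<n\le M_k$. Distances within $X_0$ are at least $10^{-3}\varphi^*>\tau_n\ge\delta_k$. All other distances among the first $n$ points are at least $\delta_k$ by construction. Thus $T_n\ge\delta_k$, and (3.4) gives (1.2).

The matching upper bound is Theorem 2.1(i). □

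Running only Step 3, with $X_0=\emptyset$, gives $T_n\ge\delta_k$ for $2\le n\le M_k$. Lemma 3.6 therefore has the following consequence, with no large-dimension assumption.

**Corollary 3.8.** *For every $m\ge3$ there is a sequence on $S^{m-1}$ satisfying (1.2). In particular, it has $\liminf_{n\to\infty}T_n/\tau_n\ge\kappa_m$.*

**Remark 3.9.** The margin in Step 2 is narrow. It loses a factor of about $1+b=1.16$ in squared distance, and the first seven points allow $r_7=1.1614\ldots$. We have not optimized $m_0$, and our constants require $m_0>10^{21}$. The sequence lies in a closed hemisphere, so it is not equidistributed.

**Remark 3.10.** We do not claim that Algorithm 1 is efficient. However, for $m\ge2000$ and $n\le e^{m/120}$, the ratio $\varphi^*$ is attained in expected polynomial time by the rejection sampling of [1], after a suitable start.

Place the seven points and then $e_8,\dots,e_m$. Afterwards accept a uniform random point of $S^{m-1}$ when its inner products with all predecessors are at most $0.138$. This suffices because $2(1-0.138)>(\varphi^*)^2D_j$ for $j>2000$. By Lemma 3.2, each trial succeeds with probability at least
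$$1-e^{m/120}(1-0.138^2)^{(m-1)/2}>\tfrac12.$$

## 4. Applications

### 4.1. The conjectured value 1/2

The conjecture of [1] can be read as a statement about all online algorithms or about the greedy rule. Both readings fail for every $m\ge3$. The case $m=2$ below is essentially due to [6].

**Proposition 4.1.** *We have $\varphi_2=1/\ln4$. For $m\ge3$, every greedy sequence satisfies $\inf_nT_n/\tau_n>1/2$. Hence $\varphi_m>1/2$ for all $m\ge2$.*

*Proof.* Let $g_n$ be the smallest gap between the first $n$ points on a circle of length $1$. De Bruijn and Erdős [6] proved that $\liminf ng_n\le1/\ln4$ for every sequence. They also showed that the sequence $\log_2(2j-1)\bmod1$ has $ng_n\ge1/\ln4$ for all $n$.

Here $T_n/\tau_n=\sin(\pi g_n)/\sin(\pi/n)$. This equals $ng_n+o(1)$, and it is at least $ng_n$ by concavity of the sine. So $\varphi_2=1/\ln4$.

Now let $m\ge3$. For a greedy sequence, $T_n$ is the covering radius of $x_1,\dots,x_{n-1}$. Write $\tau_n=2\sin(\theta/2)$ with $0<\theta\le\pi$. The $n$ open caps of angular radius $\theta/2$ about an optimal configuration are disjoint, so one of them misses $x_1,\dots,x_{n-1}$. Thus $T_n\ge2\sin(\theta/4)>\tau_n/2$ for each $n$.

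As $n\to\infty$, comparing areas in the covering gives $nT_n^d\ge(1-o(1))\beta$. Lemma 3.5, applied with $a=\tau_n$, $\delta=2$ and arbitrarily large balls $U$, gives $n(\tau_n/2)^d\le(\Delta_d+o(1))\beta$. Since $\Delta_d<1$ for $d\ge2$ [14],
$$\liminf_{n\to\infty} T_n/\tau_n\ge\tfrac12\Delta_d^{-1/d}>\tfrac12.\qquad\square$$

### 4.2. Points that arrive and depart

In the all-time worst-case problem of [7], points may also depart. The objective is the smallest distance ever attained by two points present at the same time. We consider the version in which distance to the boundary is not counted.

**Corollary 4.2.** *For $m\ge m_0$, the optimal ratio for this problem is $\varphi^*$, both on $S^{m-1}$ and in the ball $B\subset\mathbb R^{m-1}$.*

*Proof.* By (3.1), the offline optimum for $n$ points in $B$ is at most $\tau_n$. It equals $\sqrt{D_n}$ for $n\le7$. Hence Theorem 2.1(i) gives the upper bound on both domains, already without departures.

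For the lower bound, use the sequence of Algorithm 1, omitting the lift in the case of $B$. Reuse vacated positions as in [7], giving each arrival the first vacant position of the sequence. If the largest number of points present simultaneously is $n$, only the first $n$ positions are used. The online value is then at least $\varphi^*\tau_n$, and the offline value is at most $\tau_n$. □

### 4.3. The Fekete, Thomson and Fejes Tóth problems

For real $q\le2$, let $P_q(x_1,\dots,x_n)$ be the power mean of order $q$ of the $\binom n2$ distances. It is the geometric mean for $q=0$, and it is zero if $q\le0$ and two points coincide. Maximizing $P_q$ is the Fekete problem for $q=0$, the Thomson problem for $q=-1$, and the Fejes Tóth problem for $q>0$. A guarantee $g(c)$ in the notation of [1] means exactly that $P_q\ge c\max P_q$.

Let $c_{m,q}$ be the optimal online ratio for $P_q$ on $S^{m-1}$, defined in the same way as $\varphi_m$. Let $c_q^{(N)}$ be the largest $c$ for which there are unit vectors $x_1,\dots,x_N\in\mathbb R^N$ with
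$$P_q(x_1,\dots,x_n)^2\ge c^2D_n\qquad(2\le n\le N). \tag{4.1}$$
The left side is a power mean of order $q/2\le1$ of the squared distances, so it is concave in the Gram matrix. Thus (4.1) is a convex program in that matrix and $c^2$.

**Theorem 4.3.** *For each real $q\le2$ there are $N$ and $m_1$, depending only on $q$, such that $c_{m,q}=c_q^{(N)}$ for all $m\ge m_1$.*

*Proof.* We have $P_q\le P_2\le\sqrt{D_n}$ by (2.1), with equality for a regular simplex. Hence $c_{m,q}\le c_q^{(N)}$ whenever $m\ge N$.

For $N\ge3$,
$$1/\sqrt2\le c_q^{(N)}\le c_q^{(3)}<1.$$
The first inequality comes from orthonormal vectors. The last holds because $c=1$ would force both $x_1+x_2=0$ and $x_1+x_2+x_3=0$.

Let $\psi(r)=r^q/q$, or $\psi(r)=\ln r$ if $q=0$. This function is strictly increasing. Condition (4.1) at $n$ reads
$$\sum_{i<j\le n}\psi(\|x_i-x_j\|)\ge E_c(n):=\binom n2\psi\big(c\sqrt{D_n}\big).$$
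Since $D_{n-1}-D_n=O(n^{-2})$, we have, uniformly for $c\in[1/\sqrt2,1]$,
$$E_c(n)-E_c(n-1)=(n-1)\big(\psi(c\sqrt2)+O(1/n)\big).$$
Fix $\gamma$ strictly between $\psi(c_q^{(3)}\sqrt2)$ and $\psi(\sqrt2)$. Choose $N\ge3$ so that this increment is at most $(n-1)\gamma$ for all $n>N$ and all $c\in[1/\sqrt2,c_q^{(3)}]$.

For fixed $x\in S^{m-1}$ and uniform $y\in S^{m-1}$, the inner product $s=x^Ty$ has density proportional to $(1-s^2)^{(m-3)/2}$. This density concentrates at $0$ and, for large $m$, absorbs any singularity of $\psi(\sqrt{2-2s})$ at $s=1$. So the mean of $\psi(\|x-y\|)$ tends to $\psi(\sqrt2)$. Choose $m_1\ge N$ so that this mean exceeds $\gamma$ for all $m\ge m_1$.

Start from an optimal solution of (4.1). For each $n>N$, averaging provides $x_n\in S^{m-1}$ with
$$\sum_{i<n}\psi(\|x_i-x_n\|)\ge(n-1)\gamma.$$
By induction, the inequality in (4.1) holds for every $n\ge2$ with $c=c_q^{(N)}$. Hence $c_{m,q}\ge c_q^{(N)}$. □

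## 5. Conclusions

In all sufficiently large dimensions, and with unrestricted running time, the optimal online ratio for the Tammes problem is $\sqrt{1042716/1211035}$. The first seven points force this loss, and infinitely many further points can be added without increasing it.

Three questions remain open:

1. What is $\varphi_m$ in small dimensions $m\ge3$, and what is the least valid $m_0$?
2. Can a sequence have ratio $1-o(1)$ throughout the range where $\ln n$ is comparable to $m$?
3. Can $\varphi^*$ be attained for all $n$ in time polynomial in $n$ and $m$?

## References

1. S. Wang, X. Cen, From offline to online: Sequentially distributing points on a sphere, *J. Ind. Manag. Optim.*, **22** (2026), 2866–2877.
2. T. F. Gonzalez, Clustering to minimize the maximum intercluster distance, *Theor. Comput. Sci.*, **38** (1985), 293–306.
3. L. Pronzato, A. Zhigljavsky, Quasi-uniform designs with optimal and near-optimal uniformity constant, *J. Approx. Theory*, **294** (2023), 105931.
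4. G. A. Kabatiansky, V. I. Levenshtein, Bounds for packings on a sphere and in space, *Probl. Inf. Transm.*, **14** (1978), 1–17.
5. N. Zubrilina, Beyond Cohn–Elkies, *arXiv preprint arXiv:2612.31342*, 2026.
6. N. G. de Bruijn, P. Erdős, Sequences of points on a circle, *Indag. Math.*, **11** (1949), 46–49.
7. J. Chen, B. Li, Y. Li, Efficient approximations for the online dispersion problem, *SIAM J. Comput.*, **48** (2019), 373–416.
8. P. C. Bell, I. Potapov, Towards uniform online spherical tessellations, *Discrete Comput. Geom.*, **67** (2022), 1124–1146.
9. G. Rennen, B. G. M. Husslage, E. R. van Dam, D. den Hertog, Nested maximin Latin hypercube designs, *Struct. Multidiscip. Optim.*, **41** (2010), 371–395.
10. D. Bilyk, M. Mastrianni, R. W. Matzke, S. Steinerberger, Polarization and greedy energy on the sphere, *arXiv preprint arXiv:2302.13067*, 2023.
11. H. Cohn, Y. Zhao, Sphere packing bounds via spherical codes, *Duke Math. J.*, **163** (2014), 1965–2002.
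12. T. Ericson, V. Zinoviev, *Codes on Euclidean spheres*, North-Holland, 2001.
13. R. A. Rankin, The closest packing of spherical caps in $n$ dimensions, *Proc. Glasgow Math. Assoc.*, **2** (1955), 139–144.
14. C. A. Rogers, *Packing and covering*, Cambridge University Press, 1964.
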